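# Estimating Subgoal Counts from O(1/ε) Trajectories Using Rotor Sampling and Random Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asadi and Huber identify subgoals from the expected number of visits that a policy makes to each state. Their sampling theorem estimates such a count to within ε from order 1/ε² independent trajectories. This paper reduces the order to 1/ε. Coin tosses are replaced by rotors whose initial positions form a random spanning tree. The resulting estimate is unbiased, and ⌈6M ln(4/δ)/(ε√ρ)⌉ trajectories suffice with probability 1−δ. Here M measures the size of the counts and ρ is the smallest transition probability. There is no further dependence on the number of states or on the horizon, whereas the constant in the classical rotor bound is unbounded for fixed M and ρ. A local version of the sampler has optimal running time, up to logarithmic factors, among all algorithms with forward access to the transition model.

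**Index Terms**—Reinforcement Learning, Subgoal Discovery, Markov Chains, Rotor Walks, Sample Complexity.

## I. INTRODUCTION

Reinforcement learning becomes easier when an agent can plan with temporally extended actions [2]. Such actions usually end at subgoals, and one way to find subgoals is to look for states through which many trajectories pass [3], [4].

Asadi and Huber [1] measure this by a count metric, which they estimate by sampling in order to avoid an exhaustive computation. Their Theorem 2 asks for 2C_max(1+ε)ε⁻² log(2/δ) independent trajectories, where C_max is the largest count. Their guarantee for subgoal detection is derived from it. For independent trajectories the order ε⁻² cannot be improved.

Rotor walks replace random choices by balanced sequences and have error of order 1/N after N trajectories [10]. The known constant, however, adds up absolute rounding errors over the whole state space. It grows with the size of the domain even in a three-dimensional grid.

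This paper shows that the rounding errors cancel when the rotors start from a random spanning tree. There are three main results.

1. Order M/(ε√ρ) trajectories suffice, where independent sampling can need order M²/ε² (Theorem 2).
2. The sampler can be run locally. Its total cost is then at most four times that of N ordinary trajectories of maximal expected length, and its variance is never more than eight times that of independent sampling (Theorem 4).
3. The resulting running time is optimal in ε, M, ρ and the trajectory length, up to logarithmic factors (Theorem 5).

Reversibility is not assumed. The sampler does read the transition probabilities of the states it visits, as the exhaustive method of [1] does. Its trajectories are dependent, and a single one need not have the law of the chain.

## II. MARKOV DECISION PROCESS

Fix a stationary policy in a finite Markov decision process. Let S be the set of nonterminal states and P the substochastic transition matrix on S. Assume that the terminal state o can be reached from every state. Trajectories start from a distribution ν on S and run until o.

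The matrix G = (I−P)⁻¹ gives expected numbers of visits, and the count of s is

$$C(s)=\sum_x \nu(x)G(x,s).$$

Up to normalization, the count metric of [1] is the case of uniform ν with self-transitions removed. It is convenient to break each transition into coin tosses.

**Definition 1** In a *decision network*, each state z is the root of a finite binary tree.

- Each internal node v leads to its child v¹ with probability p_v ∈ (0,1), and to its child v⁰ with probability q_v = 1−p_v.
- Each leaf is labelled by, and identified with, an element of S ∪ {o}. Descending from z reproduces the transition law at z.
- Labels may repeat, so a deterministic transition is a fair coin with two equal labels.

One further tree, with root ι, draws the initial state. It is the Huffman tree of ν, built by repeatedly joining the two lightest subtrees. If ν is a point mass, it is one coin with equal labels.

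Let ρ ≤ 1/2 be a lower bound on the leaf probabilities in the trees of the states. The tree of ν is exempt. With one leaf per successor, ρ can be the smallest positive transition probability, capped at 1/2.

Let D ⊇ S be the set of internal nodes. Extend G and C to the chain on D, and write G_v = G(v,v). Let L bound the expected number of tosses until termination from any node.

## III. MONTE CARLO SAMPLING

Fix a target s ∈ D and put

$$h(v)=G(v,s),\qquad h(o)=0,\qquad d_v=h(v^1)-h(v^0).$$

A toss at v with outcome β ∈ {0,1} changes h by (β−p_v)d_v − 1{v=s}. Take any N paths from ι to o, and let Ĉ(s) be their average number of visits to s. Telescoping gives

$$N\big(\hat C(s)-C(s)\big)=\sum_{\text{tosses }(v,\beta)}(\beta-p_v)\,d_v. \tag{1}$$

For independent trajectories the right side is a martingale, so

$$N^2\,E\big(\hat C(s)-C(s)\big)^2=\sum_{v\in D}N\,C(v)p_vq_v\,d_v^2. \tag{2}$$

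The next definition fixes the scale of the counts.

**Definition 2** A function μ on S is an *envelope* if, for all z ∈ S,

$$\mu(z)\ge G_z,\qquad \mu(z)\ge \mathbf 1\{\nu(z)>0\}+\sum_x\mu(x)P(x,z).$$

The space is *M-regular* if it has an envelope bounded by M.

Two envelopes are useful.

- The unnormalized count C\*(z) = Σ_x G(x,z) is always an envelope. Every space is therefore M-regular with M = max C\*.
- Suppose that Σ_x P(x,z) ≤ 1 for all z, which is a precise form of the regularity condition of [1], and that there is one initial state x₀. Then max_z G_z + G(x₀,·) is an envelope, so one may take M = 2 max_z G_z.

*1) Example:* The *loop of size g* = 2ʲ has states s = y₁, …, y_j. A fair coin at y_i leads to s or to y_{i+1}, where y_{j+1} = o. Starting from s, every y_i is visited and G(s,·) is an envelope, so M = g. The number of visits to s is geometric with variance M(M−1). Independent sampling thus needs M(M−1)/ε² trajectories to reach mean squared error ε².

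## IV. RELATED WORK

### A. Sampling with Independent Transitions

Local estimates of visit frequencies are studied by Lee, Ozdaglar and Shah [5] and by Bressan, Peserico and Pretto [6]. For reversible chains, Ding, Lee and Peres [7] determine, up to constants, the time needed for all frequencies to be correct within a fixed factor. Sharper analysis of independent trajectories cannot remove the order ε⁻², because Equation 2 is an identity.

### B. Rotor Walks

Rotor walks go back to Priezzhev et al. [8]. Holroyd and Propp [10] proved errors of order 1/N for several Markov chain quantities, and also treated irrational probabilities. Equation 1 is their telescoping argument. In the present notation it yields

$$|\hat C(s)-C(s)|\le \frac1N\sum_v|d_v|. \tag{3}$$

The invariance of the spanning tree measure under rotor routing is known [8], [9]. Chan [11] used random spanning forests as initial rotors to compare expected visits with the Green function, and to prove convergence of visit frequencies on transient vertex-transitive graphs. Walks that combine rotors with randomness appear in [12]. Lemma 2 below adapts these stationarity arguments.

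The step that is new, to our knowledge, is the concentration bound of Lemma 1. It replaces the sum in Inequality 3 by the square root of an energy.

### C. Randomized Rounding and Local Solvers

Sums of squared differences also control randomized rounding in load balancing [13], and the energy computation below is in that spirit. There the rounding is repeated at every time step, so a bound for cumulative counts grows with the horizon.

Array-RQMC [14] improves on the Monte Carlo rate by sorting the states. Randomly sparsified iteration [15] does so when the solution has rapidly decaying entries, with constants that depend on the contraction factor. Push methods [16] and bidirectional estimators [17] address discounted counts. The latter list the predecessors of a target, which is not allowed here.

## V. COUNT ESTIMATION WITH ROTORS

### A. Rotor Sampling

**Definition 3** Give each node a *phase* θ_v ∈ [0,1). Its bit is β_v = 1{θ_v < p_v}, and its *arrow* points to v¹ if β_v = 1 and to v⁰ otherwise. The *tree measure* is the law of independent uniform phases, conditioned on the arrows leading from every node to o.

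**Definition 4** The *rotor sampler* draws the phases once from the tree measure and then runs N successive trajectories from ι. At node v it replaces θ_v by θ_v + p_v modulo 1 and follows the new arrow.

The tree measure can be sampled by Wilson's algorithm. Start with the tree {o} and take the nodes in any order. From each node run the chain until it meets the tree, erase its loops, and attach the remaining path. Finally, draw each phase uniformly from the interval prescribed by its bit.

**Theorem 1 (Wilson [18]; see also [19, Section 4.1])** *Let Wilson's algorithm read its tosses from independent stacks of independent bits, one stack for each node.*

*(a) The final bits have the law of independent bits conditioned on all arrows leading to o.*

*(b) The collection of erased tosses is independent of the final bits.*

*(c) Neither the final bits nor the erased tosses depend on the order of the nodes.*

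Part (b) is the product formula in the cycle-popping proof of part (a). It lets us compare a sum over the tree with a martingale.

**Lemma 1** *Let F = Σ_v c_vθ_v with real coefficients, and let V = Σ_v(1 + G_v p_v q_v)c_v². Under the tree measure, Var F ≤ V/4, and*

$$E\,e^{\lambda(F-EF)}\le(1-\lambda^2V)^{-1/2}\qquad\text{whenever }\lambda^2V<1.$$

**Proof:** Given in the appendix.

For the target s define

$$V_s=\sum_{v\in D}(1+G_vp_vq_v)\,d_v^2. \tag{4}$$

Unlike the right side of Equation 2, this does not grow with N.

**Theorem 2** *For every decision network, s ∈ S and N ≥ 1, the rotor estimate is unbiased, has variance at most V_s/N², and satisfies*

$$\Pr\big(|\hat C(s)-C(s)|>\varepsilon\big)\le4\exp\Big(-\frac{\sqrt3\,N\varepsilon}{4\sqrt{V_s}}\Big). \tag{5}$$

*Every envelope μ gives V_s ≤ 6μ(s)G_s/ρ. In particular, in an M-regular space, if*

$$N\ \ge\ \frac{6M}{\varepsilon\sqrt\rho}\,\ln\frac4\delta, \tag{6}$$

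*then |Ĉ(s) − C(s)| ≤ ε with probability at least 1−δ.*

**Proof:** Given in the appendix.

To compare with [1], take uniform ν and N = m|S|, and estimate C\*(s) by |S|Ĉ(s). Accuracy ε for this unnormalized count is reached once

$$m\ge \frac{6}{\varepsilon}\sqrt{\frac{C^*(s)G_s}{\rho}}\,\ln\frac4\delta .$$

One independent trajectory has variance C(s)(2G_s−1) − C(s)². If s is hit with probability at most 1/2, independent sampling therefore needs m of order C\*(s)G_s/ε² for mean squared error ε². For fixed ρ and δ, the new value of m is the square root of the old one.

Subgoal detection improves in the same way. For consecutive states x, y, z and a threshold τ > 1, the gradient ratio test of [1] accepts y when

$$T(x,y,z)=C(y)-C(x)-\tau\max\{1,\,C(z)-C(y)\}>0.$$

Let T̂ be the same expression with Ĉ in place of C.

**Theorem 3** *In an M-regular space, let γ > 0 and*

$$N\ge \frac{12(1+\tau)M}{\gamma\sqrt\rho}\ln\frac{4|S|}{\delta}.$$

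*With probability at least 1−δ, T̂ and T have the same sign on every triple with |T| > γ.*

**Proof:** Given in the appendix.

### B. A Local Method

Drawing the whole tree touches every state. The *local sampler* avoids this. Let k be the least positive integer with k! ≥ L, so that k ≤ 2 + log₂L.

1. Run N independent pilot trajectories. Let U contain each node both of whose branches were used by at least k of them.
2. Run Wilson's algorithm only from the nodes of U, and draw the phases of those nodes.
3. Run N trajectories with rotors on U and fresh coins elsewhere. Compute Ĉ from these trajectories.

Each toss, random or rotor, takes one lookup of a node's bias and children, and a constant number of arithmetic and dictionary operations.

**Theorem 4** *In every decision network, the local sampler makes at most 4NL tosses in expectation, counting all three stages. It is unbiased, and for every s,*

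$$N^2E\big(\hat C(s)-C(s)\big)^2\le8\sum_v\min\big\{NC(v)p_vq_v,\ k(1+G_vp_vq_v)\big\}\,d_v^2. \tag{7}$$

*In an M-regular space with ε ≤ M, a median of independent runs is within ε of C(s) with probability at least 1−δ, at an expected cost of*

$$O\Big(L\,\min\Big\{\frac{M\sqrt k}{\varepsilon\sqrt\rho},\ \frac{M^2}{\varepsilon^2}\Big\}\log\frac2\delta\Big)\ \text{tosses}. \tag{8}$$

**Proof:** Given in the appendix.

### C. Optimality

A *forward query* at a node returns its bias and its two children. The next bound applies to every algorithm that uses such queries, including one that builds a model and solves it exactly.

**Theorem 5** *There is an absolute constant c > 0 with the following property. Let M ≥ 2, 0 < ρ ≤ 1/2, 0 < ε ≤ M/300 and L ≥ 4(M + log₂(M/ε)). Suppose that an algorithm estimates C(s) within ε, with probability at least 2/3, in every M-regular network with parameters ρ and L. Then on some such network its expected number of forward queries is at least*

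$$\frac{c\,L}{\log_2(1/\rho)}\,\min\Big\{\frac{M}{\varepsilon\sqrt\rho},\ \frac{M^2}{\varepsilon^2}\Big\}.$$

**Proof:** Given in the appendix.

At constant confidence, the upper and lower bounds differ by a factor O(√(log L) · log(1/ρ)).

## VI. RESULTS IN GRID WORLDS

### A. A Corridor

Take states 1, …, n with fair steps and termination beyond either end. Under the tree measure, the first j arrows point left and the others point right, with j uniform on {0, …, n}. The arrows are therefore strongly dependent. The sum of the n phases has variance at least n(n+2)/48, compared with n/12 for independent phases.

Here Σ_z G_z = n(n+2)/3, so Lemma 1 bounds this variance by n(n+2)/48 + n/4. The factor G_v in the lemma is thus necessary, and the variance bound is asymptotically attained.

### B. A Three-Dimensional Grid

Take simple random walk on {−n, …, n}³, started at s = 0 and terminated on leaving the cube. The column sums of P are at most 1, and G_z < 2 by comparison with the walk on ℤ³. Theorem 2 applies with M = 4 and ρ = 1/6. Hence N ≥ 59 ln(4/δ)/ε suffices for every n.

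In contrast, the differences of h across the boundary of each centered subcube sum to 6. A state z ≠ s has at most three outward edges, and the difference along each is at most Σ|d_v| over the tree of z. Each of the n shells therefore contributes at least 2 to Σ_v|d_v|. Inequality 3 guarantees accuracy ε only when N ≥ 2n/ε.

## VII. CONCLUSION

Starting rotors from a random spanning tree lowers the number of trajectories needed for the count metric from order 1/ε² to order 1/ε, with a constant controlled by M and ρ. The local version is optimal under forward access up to logarithmic factors. Removing those factors, and finding the best dependence on δ, remain open.

## APPENDIX

**Lemma 1 (concentration under the tree measure).**

**Proof:** Put V₀ = Σc_v² and V₁ = ΣG_v p_v q_v c_v², so that V = V₀ + V₁.

Given the bits β, the phases are independent and uniform on intervals of length at most 1, with E[θ_v | β] = 1/2 − (β_v − p_v)/2. Hence F − EF = A − B/2, where

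$$A=\sum_vc_v\big(\theta_v-E[\theta_v\mid\beta]\big),\qquad B=\sum_vc_v(\beta_v-E\beta_v).$$

The first term satisfies

$$E[A\mid\beta]=0,\qquad E[A^2\mid\beta]\le V_0/12,\qquad E[e^{\lambda A}\mid\beta]\le e^{\lambda^2V_0/24}. \tag{9}$$

Generate β by Wilson's algorithm, and let W_v be the number of tosses it makes at v. By Theorem 1(c), the law of W_v can be found by taking v first. The first walk then runs from v to o, and afterwards v belongs to the tree. So W_v is geometric on {1, 2, …} with mean G_v. For 0 ≤ u < 1/G_v,

$$Ee^{uW_v}=\frac1{1-G_v(1-e^{-u})}\le\frac1{1-G_vu}. \tag{10}$$

Let J be the sum of c_v(outcome − p_v) over *all* tosses of the algorithm. This is a martingale with bounded increments, stopped at a time of finite mean. Its predictable quadratic variation is Q = ΣW_v p_v q_v c_v². Thus EJ = 0 and EJ² = EQ = V₁.

Each node has exactly one toss that is not erased. Therefore J = Σc_v(β_v − p_v) + Z, where Z is the sum over erased tosses. By Theorem 1(b), Z is independent of β. Since EJ = 0, it follows that

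$$B=E[J\mid\beta]. \tag{11}$$

Jensen's inequality gives EB² ≤ V₁, and so Var F ≤ V₀/12 + V₁/4 ≤ V/4.

Now let λ²V < 1; we may assume V > 0. The ratio Q/V₁ is a convex combination of the variables W_v/G_v. Convexity and Inequality 10 give

$$Ee^{\lambda^2Q}\le(1-\lambda^2V_1)^{-1}.$$

Every |λc_v| is at most 1, and eˣ ≤ 1 + x + x² for |x| ≤ 1. A toss at v therefore multiplies e^{−λJ} by a factor of conditional mean at most exp(λ²p_v q_v c_v²). The resulting supermartingale gives E e^{−λJ−λ²Q} ≤ 1. By Equation 11, Jensen and Cauchy–Schwarz,

$$Ee^{-\lambda B/2}\le Ee^{-\lambda J/2}\le\big(Ee^{-\lambda J-\lambda^2Q}\big)^{1/2}\big(Ee^{\lambda^2Q}\big)^{1/2}\le(1-\lambda^2V_1)^{-1/2}.$$

Combine this with (9). The claim follows because e^{λ²V₀/24} ≤ (1−λ²V₀)^{−1/2} and (1−λ²V₀)(1−λ²V₁) ≥ 1−λ²V. □

**Lemma 2** *Fix U ⊆ D and start from the tree measure. At each visit to v, rotate θ_v if v ∈ U and redraw it uniformly otherwise, and then follow the arrow. Every trajectory has finite expected length, and after each trajectory the phases again have the tree measure. For every s ∈ D, the estimate Ĉ(s) is unbiased and*

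$$N^2E\big(\hat C(s)-C(s)\big)^2\le2\sum_{v\in U}(1+G_vp_vq_v)d_v^2+2\sum_{v\notin U}NC(v)p_vq_vd_v^2. \tag{12}$$

**Proof:** Give o a fixed arrow to ι. For x ∈ D ∪ {o}, let Ω_x be the set of phase vectors whose arrows lead from every node to x. Consider the finite measure on pairs (x, θ) that puts Lebesgue measure on each set {x} × Ω_x. A step of the process has two parts, and both preserve this measure.

- The phase at x is updated. Membership in Ω_x does not depend on θ_x, and both rotation and redrawing preserve Lebesgue measure.
- The position moves along the arrow at x. For fixed θ, the set {x : θ ∈ Ω_x} is either empty or the unique cycle of the arrows. The move permutes that cycle.

The set Ω_o has positive measure, because o is reachable from every node. By the recurrence theorems of Poincaré and Kac, the process started from the restriction to {o} × Ω_o returns there in finite mean time, and the return preserves that restriction. After normalization, the restriction is the tree measure. This proves the first two claims.

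A rotation produces the bit 1 exactly when the phase wraps around. At a rotor step, therefore, β − p_v = θ_v^{old} − θ_v^{new}. Put F = Σ_{v∈U} d_vθ_v, and let F₀ and F_N be its values before and after the N trajectories. Equation 1 becomes

$$N\big(\hat C(s)-C(s)\big)=F_0-F_N+R, \tag{13}$$

where R is the sum of (β − p_v)d_v over the tosses outside U.

The variables F₀ and F_N have the same law. The term R is a martingale with bounded increments, stopped at a time of finite mean. So the estimate is unbiased for every target in D.

In particular, the expected number of tosses at v is NC(v), which gives ER² = Σ_{v∉U} NC(v)p_v q_v d_v². Also E(F₀−F_N)² ≤ 4 Var F. Lemma 1 now gives Inequality 12. □

**Theorem 2 (sample size).**

**Proof:** Take U = D in Lemma 2, so that R = 0. Equation 13 and Lemma 1 give unbiasedness and the variance bound. If V_s = 0 the estimate is exact. Otherwise, Cauchy–Schwarz and Lemma 1 give

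$$Ee^{\lambda(F_0-F_N)}\le(1-4\lambda^2V_s)^{-1/2}.$$

The right side equals 2 at λ = ±√3/(4√V_s). Markov's inequality yields (5).

It remains to bound V_s.

*The trees of the states.* Let σ_z² be the variance of h at the state following z. For a node v in the tree of z, let m_v be the probability that a descent from z passes through v. The increments of h along the descent, once centered, are orthogonal, so

$$\sigma_z^2=\sum_v m_vp_vq_vd_v^2 .$$

Both m_v p_v and m_v q_v are at least ρ, and hence m_v p_v q_v ≥ ρ/2. Every return to v needs a new descent from z, so G_v ≤ 1 + m_vG_z. The tree of z therefore contributes to V_s at most

$$\frac54\sum_vd_v^2+G_z\sigma_z^2\le\Big(\frac5{2\rho}+G_z\Big)\sigma_z^2\le\frac3\rho\,\mu(z)\sigma_z^2. \tag{14}$$

*The tree of ν.* It contributes nothing if ν is a point mass. Otherwise, let m_u be the mass of a vertex u of the Huffman tree. When u is joined to its sibling, every other subtree has mass at least m_u. The grandparent of u thus has mass at least 2m_u.

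It follows that Σ_u ν(x)/m_u ≤ 4, where u ranges over a leaf x and its ancestors. Since h ≥ 0, we have d_v² ≤ h(v¹)² + h(v⁰)². Each h(u) is the ν-average of h over the leaves below u, so Jensen's inequality gives

$$\sum_v d_v^2\le4\sum_{\nu(x)>0}h(x)^2 .$$

In this tree G_v = 1. Its contribution to V_s is therefore at most 5Σ_{ν(x)>0} h(x)², and 5 ≤ 3/ρ.

*The energy.* On S we have σ² = P(h²) − (Ph)² and Ph = h − 1_s. Thus

$$\sum_z\mu(z)\sigma_z^2=\mu(s)(2G_s-1)-\sum_z(\mu-\mu P)(z)\,h(z)^2\le2\mu(s)G_s-\sum_{\nu(x)>0}h(x)^2 .$$

Adding the contributions gives V_s ≤ 6μ(s)G_s/ρ ≤ 6M²/ρ. Since 4√6/√3 < 6, condition (6) makes the right side of (5) at most δ. □

**Theorem 3 (subgoal detection).**

**Proof:** Apply Theorem 2 to every state, with ε = γ/(2(1+τ)) and failure probability δ/|S|. When all counts are within ε, every triple has |T̂ − T| ≤ 2(1+τ)ε = γ. □

**Theorem 4 (local sampler).**

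**Proof:** Condition on U. Stage 2 is the beginning of a complete run of Wilson's algorithm, so it gives the correct joint law of the phases on U. The other initial phases are never read. Lemma 2 therefore applies and gives unbiasedness.

Write f_v = C(v)/G_v for the probability that an independent trajectory visits v.

*Variance.* Put a_v = NC(v)p_v q_v and b_v = 1 + G_v p_v q_v. By Inequality 12, it suffices to prove

$$b_v\Pr(v\in U)+a_v\Pr(v\notin U)\le4\min\{a_v,\,kb_v\}. \tag{15}$$

Membership in U requires a use of the less likely branch, so Pr(v ∈ U) ≤ NC(v) min(p_v,q_v) ≤ 2a_v. It also requires a visit to v, so G_v p_v q_v Pr(v ∈ U) ≤ G_v p_v q_v Nf_v = a_v. The left side of (15) is thus at most 4a_v.

For the other bound, let f be the probability that an independent trajectory uses branch 1 of v. After its first use, the expected number of further uses is at most p_vG_v. Hence C(v)p_v ≤ f(1 + p_vG_v). For X ~ Bin(N,f),

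$$Nf\Pr(X<k)\le Nf\Pr\big(\mathrm{Bin}(N-1,f)<k\big)=E[X\,\mathbf 1\{X\le k\}]\le k.$$

It follows that a_v Pr(X < k) ≤ k(q_v + G_v p_v q_v). Adding the corresponding bound for branch 0 gives a_v Pr(v ∉ U) ≤ 2kb_v. The left side of (15) is therefore at most 3kb_v, and (7) is proved.

*Cost.* Stages 1 and 3 each make NΣ_v C(v) ≤ NL tosses in expectation.

For v ∈ U, let ℓ_U(v) ≤ L be the expected number of tosses from v until the chain next enters U ∪ {o}. Cut the walks of stage 2 at their visits to U. The expected number of pieces starting at v is at most EW_v = G_v, and each piece has conditional expected length at most ℓ_U(v). Given U, stage 2 thus costs at most Σ_{v∈U} G_vℓ_U(v) in expectation.

Cutting an independent trajectory in the same way shows that Σ_{v∈U} C(v)ℓ_U(v) ≤ L. Nodes with Nf_v ≥ 1 have G_v ≤ NC(v), so together they cost at most NL.

A node with Nf_v < 1 belongs to U with probability at most (Nf_v)ᵏ/k! ≤ Nf_v/L. The expected cost of all such nodes is at most Σ_v Nf_vG_v ≤ NL. The total over the three stages is at most 4NL.

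*Confidence.* One independent trajectory has variance at most 2M². By (2), (7) and Theorem 2, the variance of Ĉ(s) is at most

$$\min\Big\{\frac{16M^2}{N},\ \frac{48kM^2}{\rho N^2}\Big\}.$$

Choose the least N that makes this at most ε²/4. By Chebyshev's inequality, one run fails with probability at most 1/4. The median of O(log(2/δ)) independent runs gives (8). □

**Theorem 5 (lower bound).**

**Proof:** Let g be the largest power of two not exceeding M, and put

$$b_*=\min\{1/\rho,\ (g/(100\varepsilon))^2\}\ge2.$$

If b_* ≥ 1024, let b be the largest power of two not exceeding b_*. Otherwise let b = 2. Set

$$K=\Big\lfloor\frac{g}{100\varepsilon\sqrt b}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{L}{2\log_2b}\Big\rfloor,\qquad n=K\ell b.$$

The hypotheses give K, ℓ ≥ 1. Since b ≥ b_*/512, the number n is at least a constant times the claimed bound. We show that order n queries are needed.

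*The networks.* Take K corridors of ℓ states each, and let ν be uniform on their entrances. Each corridor state has a complete tree of fair coins with b leaves. An unmarked leaf leads to the next state of the corridor, or to o at its end. A marked leaf leads to the state s of the loop of size g from Section III.

Call a marking *admissible* if it has at most b/2 marks. For such a marking, the function equal to 1 on the corridors and to G(s,·) on the loop is an envelope, because the corridors add at most 1/2 to μP(s). So the space is M-regular. All leaf probabilities are at least ρ. From any node, the expected number of tosses is at most log₂(M/ε) + ℓ log₂b + 2g ≤ L.

A corridor whose states carry m₁, …, m_ℓ marks leads to s with probability 1 − Π(1 − m_i/b). Among admissible markings, adding a mark therefore increases C(s) by at least g/(2Kb).

*Case b = 2.* With no marks, C(s) = 0. With one mark, C(s) = g/(2K) > 2ε. The runs on these two networks agree until the marked state is queried. On the unmarked network, each of the Kℓ corridor states must therefore be queried with probability at least 1/3. This takes at least n/6 queries in expectation.

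*Case b ≥ 1024.* Suppose that the expected number of queries is at most n/48 on every admissible network. Stop the algorithm after n/4 queries. It still succeeds with probability at least 7/12 on each admissible network.

Mark the n leaves independently, each with probability b/(8n). By Markov's inequality, the marking is admissible with probability at least 3/4. So with probability at least 7/16 the marking is admissible and the answer is correct.

Now condition on the algorithm's randomness and on the answers to its queries. This fixes its output. Each query reveals at most two leaves, so at least n/2 leaves are unseen, and their marks are still independent.

Generate these marks by ordering the unseen leaves at random and marking the first Y of them, where Y is an independent binomial variable. Its variance is at least 7b/128. Every atom of a binomial law is at most the reciprocal of its standard deviation, which here is at most 5/√b.

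For a fixed order, at most 1 + 4εKb/g ≤ 1 + √b/25 values of Y give an admissible marking with C(s) within ε of the output. The probability of an admissible marking and a correct answer is therefore at most 5/√b + 1/5 < 7/16, a contradiction. □
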